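\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\osc{\mathrm{osc}}
\def\eps{\epsilon}
\def\yh{\widehat{y}}
\def\gh{\widehat{g}}
\def\one{\mathbf{1}}

\begin{document}
\title{\bf The Limits of Label Smoothing for Networks with an Output Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu et al.\ (2020) analyze label smoothing through a ratio $\delta$, which compares the mean squared error of the gradient computed from the smoothing label with the variance of the one-hot gradient. They find an $\eps$-stationary point with $O(\eps^{-2})$ samples when $\delta=O(\eps^2)$. For larger $\delta$ they obtain $O(\delta\eps^{-4})$ under the Polyak--\L ojasiewicz (PL) condition. We determine how far these results can be improved, without PL, for classifiers whose last layer has a trainable bias. For uniform smoothing, the optimal sample complexity has four regimes. One sample suffices when $\delta\lesssim\eps^2$. The complexity is $\Theta(\eps^{-2})$ from there up to $\delta=\eps^{4/3}$, and $\Theta(\delta^{3/2}\eps^{-4})$ up to $\delta\asymp\eps$. It then jumps, within a factor $\sqrt{\log(1/\eps)}$ in $\delta$, to $\Theta(\delta\eps^{-4})$. In the last regime the optimal cost relative to SGD is of order $\min\{1,K\delta\}$, where $K$ is the number of classes. The upper bounds are attained by centering the labels of each mini-batch. The lower bounds are cross-entropy problems and apply to all randomized first-order algorithms. They use a smooth zero-chain that is bounded and has logarithmically bounded gradients.
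\end{abstract}

\section{Introduction}
A classifier with $K$ classes is usually trained on the cross-entropy loss with one-hot labels $y$. Label smoothing regularization (LSR) \citep{szegedy} trains on $(1-\theta)y+\theta\yh$ instead, where $\yh$ is the uniform vector $\one/K$ or the prediction of a teacher.

Xu et al.~\citep{xu} proposed an explanation of its benefit in terms of optimization. Suppose that the one-hot stochastic gradient has variance $\sigma^2$, and that the gradient computed from $\yh$ has mean squared error $\delta\sigma^2$. If $\delta\sigma^2\le\eps^2/4$, they show that LSR lowers the complexity of stochastic gradient descent (SGD) from $O(\eps^{-4})$ to $O(\eps^{-2})$. For larger $\delta$ they introduce a two-stage method, TSLA, which switches smoothing off. It uses $O(\log(1/\delta)+\delta\eps^{-4})$ samples if the objective also satisfies the PL condition.

These results leave three questions. Is a gain of order $\delta$ possible without PL? Is $\delta$ the largest possible gain? How large can $\delta$ be before the rate $\eps^{-2}$ is lost? We answer them for networks with a trainable output bias, such as the standard ResNet used in \citep{xu}. The bias can move the prediction to any corner of the simplex without changing the Jacobian of the logits. A bound on $\delta$ therefore constrains every class separately, and an algorithm can exploit this. Our contributions are the following.
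\begin{itemize}
\item We show that SGD with {\bf centered labels} has complexity $O(K\eps^{-2}+K\delta\eps^{-4})$, for any smoothing label and without PL. (Section~\ref{sec:center})
\item For uniform smoothing and $\delta\lesssim\eps$, we add a first stage that uses a single sample. The complexity becomes $O(\eps^{-2}+\delta^{3/2}\eps^{-4})$, so the rate $\eps^{-2}$ persists up to $\delta=\eps^{4/3}$. (Section~\ref{sec:two})
\item We prove {\bf matching lower bounds}. The factor $K$, the exponent $3/2$, and a jump from $\eps^{-5/2}$ to $\eps^{-3}$ near $\delta=\eps$ are all unavoidable. (Section~\ref{sec:lower})
\end{itemize}

\section{Related Work}
For smooth non-convex objectives, SGD needs $O(\eps^{-4})$ samples \citep{gl}. Arjevani et al.~\citep{arjevani} proved that this is optimal, by masking the zero-chain of Carmon et al.~\citep{carmon} with a rare random event. We use their masking idea and their way of counting revealed links. Their hard function does not suit our problem, for two reasons. Its gradient can be as large as $\eps\sqrt n$ for a chain of length $n$. It also grows at infinity, in order to defeat distant random queries. Small $\delta$ obstructs both features, so we build a different chain. Lipschitz chains for nonsmooth stationarity criteria appear in \citep{kornowski,lipan}. The tail norms in our chain were suggested by Bourgain's embedding of trees into Hilbert space \citep{bourgain}, and our random phases resemble random Fourier features \citep{rahimi}.

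SGD with a biased oracle is analyzed in \citep{as}, and Shyam and Bullins~\citep{sb} give matching lower bounds for accuracies above the bias. Other works use an auxiliary loss whose Hessian is close to that of the objective \citep{ck,wmb}, or use teacher predictions to reduce variance \citep{safaryan,morad,sw}. We make no assumption on Hessian similarity or on the accuracy of a teacher.

Label centering is a version of the regression estimator from survey sampling \citep{cochran}. It is close to stratified mini-batches \citep{zz} and to control variates for SGD \citep{wang}. What we add is that the assumption of \citep{xu} forces this device to work, and that the resulting rates are optimal.

\section{Preliminaries and Notations}
Norms are Euclidean unless marked otherwise, and $\Var(X)=\E\|X-\E X\|^2$. For $u\in\R^K$ we write $\osc(u)=\max_cu_c-\min_cu_c$. In bounds, $C$ and $c$ denote positive absolute constants that may change between occurrences.

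The parameter is $w=(v,b)\in\R^d\times\R^K$, and the logits on input $x$ are
\begin{equation}\label{model}
f(w;x)=h(v;x)+b,
\end{equation}
where $h(\cdot\,;x)$ is any continuously differentiable map. Let $p=\mathrm{softmax}(f)$ and $J=\partial f/\partial w$. For a label $u$ whose entries sum to one, the loss $\ell(u,f)=-\sum_cu_c\log p_c$ has gradient $J^\top(p-u)$.

A sample is a triple $(x,y,\yh)$, with $y$ one-hot and $\yh$ in the simplex. The objective is $F(w)=\E\,\ell(y,f(w;x))$, and $\pi=\E y$ is the unknown vector of class frequencies. We write
\[
g=J^\top(p-y),\qquad \gh=J^\top(p-\yh).
\]

\begin{ass}\label{ass}
The function $F$ has an $L$-Lipschitz gradient, and $F(w_0)-\inf F\le\Delta$. For every $w$,
\[
\E g=\nabla F(w),\qquad \E\|g-\nabla F(w)\|^2\le\sigma^2,\qquad \E\|\gh-\nabla F(w)\|^2\le\delta\sigma^2 .
\]
\end{ass}
\noindent{\bf Remark.} These are Assumption 1 and equation (4) of \citep{xu}, read as upper bounds on the whole parameter space. Our upper bounds rely on their holding for every bias $b$. They do not follow from a bound on $\delta$ along one training trajectory.

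Throughout, $K\ge2$, $L\ge2$, $\sigma\ge2$, $\delta,\eps\in(0,1]$ and $L\Delta\ge\eps^2$. The effective variance will be
\[
s^2=\min\{1,K\delta\}\,\sigma^2 .
\]

\begin{definition}[Sample complexity]
A query at $w$ draws a fresh sample and returns $y$, $\yh$, $f(w;x)$ and $J(w;x)$. Let $N^*$ be the least number of queries with which some randomized algorithm outputs a point satisfying $\|\nabla F(w)\|\le\eps$ with probability at least $3/4$. The algorithm must do so in every dimension, on every problem that satisfies (\ref{model}) and Assumption~\ref{ass} with $\yh=\one/K$.
\end{definition}
\noindent{\bf Remark.} One query determines the stochastic gradient for every possible label. The model thus contains LSR and TSLA with any smoothing schedule and any first-order optimizer. As in \citep{xu}, each sample is evaluated at one point.

\section{Convergence Analysis of SGD with Centered Labels}\label{sec:center}
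For each class $c$, put $A_c=J^\top(e_c-\yh)$. This vector does not depend on $b$, and it is the limit of $\gh$ as $b_c\to\infty$. Hence its variance is at most $\delta\sigma^2$. On an example of class $c$ we have $g=\gh-A_c$. Up to a variance of order $K\delta\sigma^2$, the noise in $g$ therefore comes only from which class was drawn.

Algorithm~\ref{alg} removes this part of the noise by giving every mini-batch the same average label. Its labels sum to one but may have negative entries. The next theorem is proved in Appendix~\ref{app:center}.

\begin{algorithm}[t]
\caption{SGD with Centered Labels}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: starting point $w_0$, integers $n_0,B,T$
\STATE let $\widehat\pi$ be the average of $n_0$ fresh one-hot labels
\FOR{$t=0,\dots,T-1$}
\STATE draw $B$ fresh samples $(x_i,y_i)$ and set $\bar y=\frac1B\sum_iy_i$
\STATE $G_t=\frac1B\sum_i\nabla_w\ell\big(y_i-\bar y+\widehat\pi,\ f(w_t;x_i)\big)$
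\STATE $w_{t+1}=w_t-G_t/L$
\ENDFOR
\STATE \textbf{Output}: $w_R$, with $R$ uniform on $\{0,\dots,T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:center}
Suppose that Assumption~\ref{ass} holds with an arbitrary $\yh$, and that $K\delta\le1$. Then Algorithm~\ref{alg} satisfies
\[
\E\|\nabla F(w_R)\|^2\le\frac{2L\Delta}{T}+\frac{18s^2}{B}+\frac{27K\sigma^2}{n_0}.
\]
In particular, it achieves $\E\|\nabla F(w_R)\|^2\le\eps^2/4$ with a total sample complexity of
\[
O\left(\frac{K\sigma^2+L\Delta}{\eps^2}+\frac{L\Delta s^2}{\eps^4}\right).
\]
\end{thm}
\noindent{\bf Remark.} For fixed $K$ and $\delta\ge\eps^2$, this is the rate $\delta\eps^{-4}$ of TSLA with the PL condition removed. The algorithm never evaluates $\yh$. It only needs a label with ratio $\delta$ to exist. When $K\delta>1$ we have $s=\sigma$, and ordinary SGD attains the same complexity bound \citep{gl}.

\section{A Two-Stage Algorithm for Small $\delta$}\label{sec:two}
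The factor $\delta$ can be improved when $\delta$ is small. Consider the following method.
\begin{itemize}
\item[] {\bf First stage.} Query one sample $x'$ at $w_0=(v_0,b_0)$, and set $w^\circ=(v_0,\ b_0-f(w_0;x'))$.
\item[] {\bf Second stage.} Run Algorithm~\ref{alg} from $w^\circ$.
\end{itemize}
The first stage fits the bias exactly to the uniform label on one example. The proof of the following result is in Appendix~\ref{app:two}.

\begin{thm}\label{thm:two}
Suppose that Assumption~\ref{ass} holds with $\yh=\one/K$, and that $4K^2\delta\sigma^2\le1$.\\
(1) If $\sqrt K\sigma s\le c\eps$, then $w^\circ$ is $\eps$-stationary with probability at least $9/10$.\\
(2) If $\sqrt K\sigma s^2\le c\eps$, then the two-stage method returns an $\eps$-stationary point with probability at least $4/5$, with a total sample complexity of
\[
O\left(\frac{K\sigma^2+Ls}{\eps^2}+\frac{Ls^3}{\eps^4}\right).
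\]
\end{thm}
\noindent{\bf Remark.} Compared with Theorem~\ref{thm:center}, the gap $\Delta$ is replaced by $s$. The reason is that Assumption~\ref{ass} also forces the logit differences to concentrate across inputs. After the bias is fitted, typical inputs can lower the loss by only $O(s)$. A fraction $O(s^2)$ of atypical inputs can lower it much further, but only at a slope of order $s^2$. They become relevant to stationarity when $s^2$ reaches $\eps$.

\section{Lower Bounds}\label{sec:lower}
Our main result shows that each regime above is necessary. The hard function is built in Appendix~\ref{app:chain} and turned into a classifier in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
Let $\Lambda=L\Delta/\eps^2$.\\
(1) If $\delta\sigma^2\ge8\eps^2$, $\eps\le1/(4K)$ and $\Delta\ge8K\eps^2$, then $N^*\ge c/(K\eps^2)$.\\
(2) If $\Lambda\ge C$ and $C\eps^2\log\Lambda\le\delta\sigma^2\le L$, then
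\[
N^*\ge c\,\frac{L\min\{\Delta,s\}\,s^2}{\eps^4}.
\]
(3) If, in addition to the conditions of (2), $s^4\ge C\eps^2\log\Lambda$, then
\[
N^*\ge c\,\frac{L\Delta s^2}{\eps^4}.
\]
In each case, any algorithm with fewer queries has $\|\nabla F\|\ge2\eps$ at its output with probability at least $1/3$ on some problem. The bounds therefore also hold for the criterion $\E\|\nabla F\|^2\le\eps^2$.
\end{thm}
\noindent{\bf Remark.} The problems in (2) and (3) have balanced classes, and the label is a function of the input. Under the conditions of (3) and $\delta L\Delta\ge\eps^2$, Section~\ref{sec:center} gives a matching upper bound with absolute constants:
\[
N^*=\Theta\left(\min\{1,K\delta\}\,\frac{L\Delta\sigma^2}{\eps^4}\right).
\]
Thus $\delta<1$ is not enough for a worst-case gain in order over SGD. The gain begins at $\delta\asymp1/K$.

Combining the three theorems gives the full picture.

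\begin{cor}
Fix $K\ge2$, $\sigma\ge2$, $L\ge\sigma^2$ and $\Delta>0$. There are constants $c_1,C_1>0$, depending on these parameters, such that $N^*$ has the order shown in Table~\ref{table} for all sufficiently small $\eps$.
\end{cor}

\begin{table}[h]
\centering
\caption{Comparison of sample complexities. The two middle columns are the upper bounds in \citep{xu}.}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Range of $\delta$ & Best of LSR and SGD & TSLA (assumes PL) & $N^*$ (without PL)\\
\hline
$\delta\le c_1\eps^2$ & $\eps^{-2}$ & $\log(1/\delta)+\delta\eps^{-4}$ & at most $1$\\
$C_1\eps^2\le\delta\le\eps^{4/3}$ & $\eps^{-4}$ & $\delta\eps^{-4}$ & $\Theta(\eps^{-2})$\\
$\eps^{4/3}\le\delta\le c_1\eps$ & $\eps^{-4}$ & $\delta\eps^{-4}$ & $\Theta(\delta^{3/2}\eps^{-4})$\\
$C_1\eps\sqrt{\log(1/\eps)}\le\delta\le1$ & $\eps^{-4}$ & $\delta\eps^{-4}$ & $\Theta(\delta\eps^{-4})$\\
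\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have determined the sample complexity of the label smoothing model of \citep{xu} for networks with an output bias, outside two transition windows. One window has constant width around $\delta=\eps^2$. The other has width $\sqrt{\log(1/\eps)}$ around $\delta=\eps$, and we leave the behavior inside it open.

The analysis also shows how strong a uniform bound on $\delta$ is. By Lemma~\ref{lem:rigid}, it forces $\E\|\yh-\pi\|^2\le\delta\sigma^2$. A teacher with small $\delta\sigma^2$ must therefore stay close to the class prior. A theory in which informative teachers have small gradient error will need a local version of the assumption.

\appendix
\section{Technical Lemmas}
In Appendices A--C we have $K\delta\le1$. Put $\zeta^2=\delta\sigma^2$, so that $s^2=K\zeta^2\le\sigma^2$. For fixed $v$, define
\[
\bar A_c=\E A_c,\qquad \bar A=\sum_c\pi_c\bar A_c,\qquad D_c=A_c-\bar A_c,\qquad D_*=\max_c\|D_c\|.
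\]
A subscript $y$ stands for the class of $y$. Thus $\gh=\sum_cp_cA_c$ and $g=\gh-A_y$.

\begin{lemma}\label{lem:rigid}
Under Assumption~\ref{ass}, the following hold for every $v$.
\begin{itemize}
\item[(a)] $\Var(A_c)\le\zeta^2$ for each $c$. Hence $\E D_*^2\le\sum_c\E\|D_c\|^2\le s^2$.
\item[(b)] $\sum_c\pi_c\|\bar A_c-\bar A\|^2\le9\sigma^2$.
\item[(c)] $\E\|\yh-\pi\|^2\le\zeta^2$.
\item[(d)] If $\yh=\one/K$ and $x,x'$ are independent inputs, then
$\E\min\{\osc(h(v;x)-h(v;x')),1\}^2\le800s^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let primes denote an independent copy. For every $b$ we have $\E\|\gh-\gh'\|^2=2\Var(\gh)\le2\zeta^2$. Take $b=te_c$ and let $t\to\infty$. The Jacobian does not change and $p\to e_c$, so $\gh\to A_c$ for every sample. Fatou's lemma gives $\E\|A_c-A_c'\|^2\le2\zeta^2$. Thus $A_c$ is square integrable, with variance at most $\zeta^2$.

(b) The left side is the variance of $\bar A_y=\gh-g-D_y$. Its square root is at most $\zeta+\sigma+s\le3\sigma$.

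(c) The $b$-block of $\gh-\nabla F$ is $(p-\E p)+(\pi-\yh)$. The first term vanishes in the limit used in (a).

(d) Since $\yh$ is constant, the $b$-block gives $\Var(p_c)\le\zeta^2$ for every $b$. Fix $c\ne1$. Let $\mu_c$ be a median of $h_c-h_1$, and put $U_c=h_c-h_1-\mu_c$. Set $b_1=0$ and $b_c=-\mu_c$, and send the other biases to $-\infty$. In the limit, $X=(1+e^{-U_c})^{-1}-\frac12$ has variance at most $\zeta^2$ and median zero.

A median is within one standard deviation of the mean, so $\E X^2\le2\zeta^2$. Since $|X|\ge\frac15\min\{|U_c|,1\}$, we get $\E\min\{|U_c|,1\}^2\le50\zeta^2$. The oscillation in (d) is at most $2\max_c|U_c|+2\max_c|U'_c|$. Its truncated square is therefore at most $8\sum_{c\ne1}(\min\{|U_c|,1\}^2+\min\{|U_c'|,1\}^2)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:error}
For any starting point, the errors $\mathcal E_t=G_t-\nabla F(w_t)$ in Algorithm~\ref{alg} satisfy
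\[
\E\|\mathcal E_t\|^2\le18s^2/B+27K\sigma^2/n_0 .
\]
\end{lemma}
\begin{proof}
Condition on $\widehat\pi$ and $w_t$, and use a superscript $i$ for the $i$th sample of the batch. The entries of $\bar y-\widehat\pi$ sum to zero, so
\[
G_t=\frac1B\sum_i\Big[\gh^i-A^i_{y_i}+\sum_c(\bar y_c-\widehat\pi_c)A_c^i\Big].
\]
Substitute $A_c^i=\bar A_c+D_c^i$. The two occurrences of $\sum_c\bar y_c\bar A_c$ cancel. Since $\nabla F=\E(\gh-D_y)-\bar A$, we obtain
\[
\mathcal E_t=\frac1B\sum_i\big[\gh^i-D^i_{y_i}-\E(\gh-D_y)\big]
+\sum_c(\bar y_c-\widehat\pi_c)\frac1B\sum_iD_c^i
+\sum_c(\pi_c-\widehat\pi_c)(\bar A_c-\bar A).
\]
The first term has second moment at most $(\zeta+s)^2/B\le4s^2/B$. The second has second moment at most $2s^2/B$, by Cauchy--Schwarz and $\|\bar y-\widehat\pi\|^2\le2$.

By Lemma~\ref{lem:rigid}(b), the squared norm of the third is at most $9\sigma^2\sum_{c:\pi_c>0}(\widehat\pi_c-\pi_c)^2/\pi_c$. This bound does not depend on $w_t$, and its expectation is at most $9K\sigma^2/n_0$. Adding the three bounds and multiplying by three completes the proof.
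\end{proof}

\section{Proof of Theorem~\ref{thm:center}}\label{app:center}
\begin{proof}
As in \citep{xu}, smoothness and the step size $1/L$ give
\begin{equation}\label{descent}
F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|\mathcal E_t\|^2 .
\end{equation}
Sum over $t$, take expectations and apply Lemma~\ref{lem:error}. For the second claim, choose $T$, $B$ and $n_0$ as the least integers that make each term at most $\eps^2/12$. The algorithm uses $n_0+TB$ samples.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}
\begin{proof}
The hypothesis says that $\zeta\le1/(2K)$, or equivalently $Ks^2\le1/4$. Lemma~\ref{lem:rigid}(c) gives $\pi_c\ge1/(2K)$. Part (b) then gives, for every $v$,
\begin{equation}\label{spread}
\max_{c,c'}\|\bar A_c-\bar A_{c'}\|\le M:=9\sqrt K\sigma,
\qquad
\|g\|=\Big\|\sum_cp_c(A_c-A_y)\Big\|\le M+2D_* .
\end{equation}
We have $f(w^\circ;x)=h(v_0;x)-h(v_0;x')$. By Lemma~\ref{lem:rigid}(d) and Markov's inequality, with probability at least $9/10$ over $x'$,
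\[
m:=\E_x\min\{\osc f(w^\circ;x),1\}^2\le8000s^2 .
\]
Fix such an $x'$ for the rest of the proof.

\medskip\noindent{\bf Part (1).} Write
\[
\nabla F(w^\circ)=\sum_c(\E p_c-\pi_c)\bar A_c+\E\sum_c(p_c-y_c)D_c .
\]
Since $p_c\ge e^{-\osc f}/K$, we have $\|p-\one/K\|_1\le2\min\{\osc f,1\}$. Also $\|\pi-\one/K\|_1\le s$. The coefficients in the first sum add to zero, so (\ref{spread}) yields
\[
\|\nabla F(w^\circ)\|\le\tfrac M2(2\sqrt m+s)+2s\le CMs\le\eps .
\]

\medskip\noindent{\bf Part (2).} We first prove that, for every $w=(v,b)$,
\begin{equation}\label{cone}
F(w)\ge F(w^\circ)-Cs-CMs^2\|w-w^\circ\| .
\end{equation}
Let $(x,y)$ be a sample and $x''$ an independent input. Call an input bad if its logits at $w^\circ$ have oscillation greater than $1$. Let $\mathcal B$ be the event that $x$ or $x''$ is bad, so that $\Pr(\mathcal B)\le2m$. We bound the expectation of $\ell(y,f(w;x))-\ell(y,f(w^\circ;x))$ on $\mathcal B$ and on its complement.

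On $\mathcal B$, integrate (\ref{spread}) along the segment from $w^\circ$ to $w$. By Cauchy--Schwarz, the contribution is at least
\[
-\big(M\Pr(\mathcal B)+2s\sqrt{\Pr(\mathcal B)}\big)\|w-w^\circ\|\ge-CMs^2\|w-w^\circ\| .
\]

For the complement, which we may assume has positive probability, put $\Omega(v)=\osc(h(v;x)-h(v;x''))$. The loss is $1$-Lipschitz in the logits with respect to $\osc$. Hence
\begin{equation}\label{three}
\ell(y,f(w;x))-\ell(y,f(w^\circ;x))\ge\big[\ell(y,f(w;x''))-\log K\big]-\osc f(w^\circ;x)-\Omega(v).
\end{equation}
We treat the three terms in turn.

Given $\mathcal B^c$, the label $y$ is independent of $x''$, and its law $\pi'$ satisfies $\|\pi'-\pi\|_1\le2m$. Cross-entropy is at least entropy. So the conditional mean of the bracket is at least
\[
-\mathrm{KL}(\pi'\,\|\,\one/K)\ge-K\|\pi'-\one/K\|^2\ge-2s^2-8Km^2\ge-Cs .
\]
The second term satisfies $\E[1_{\mathcal B^c}\osc f(w^\circ;x)]\le\sqrt m\le Cs$.

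For the third term, use $\Omega\le2\min\{\Omega,1\}+(\Omega-2)_+$. The first summand has mean at most $Cs$ by Lemma~\ref{lem:rigid}(d). The function $\Omega$ is a maximum of finitely many $C^1$ functions of $v$. Their gradients have norm at most $2D_*+2D_*''$, because the means $\bar A_c$ cancel between $x$ and $x''$. On $\mathcal B^c$ we have $\Omega(v_0)\le2$. Writing $v^t=v_0+t(v-v_0)$, we get
\[
\E\big[1_{\mathcal B^c}(\Omega(v)-2)_+\big]
\le\|v-v_0\|\int_0^1\E\big[1_{\{\Omega(v^t)>2\}}(2D_*+2D_*'')(v^t)\big]dt
\le\sqrt{800}\,s\cdot4s\,\|v-v_0\| .
\]
The last step uses Cauchy--Schwarz and Lemma~\ref{lem:rigid}(a),(d). Together with (\ref{three}), this proves (\ref{cone}).

Now run Algorithm~\ref{alg} from $w^\circ$, and let $\gamma=CMs^2$ be the slope in (\ref{cone}). We have
\[
\gamma L\|w_T-w^\circ\|\le\gamma\sum_t\big(\|\nabla F(w_t)\|+\|\mathcal E_t\|\big)
\le\sum_t\Big(\tfrac14\|\nabla F(w_t)\|^2+\tfrac14\|\mathcal E_t\|^2+2\gamma^2\Big).
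\]
Summing (\ref{descent}) and applying (\ref{cone}) at $w_T$ therefore gives
\[
\frac1T\sum_t\|\nabla F(w_t)\|^2\le\frac{CLs}{T}+\frac3T\sum_t\|\mathcal E_t\|^2+8\gamma^2 .
\]
Take $T=\lceil CLs/\eps^2\rceil$, $B=\lceil Cs^2/\eps^2\rceil$ and $n_0=\lceil CK\sigma^2/\eps^2\rceil$. By Lemma~\ref{lem:error} and the hypothesis of (2), the right side has expectation at most $\eps^2/10$. Markov's inequality finishes the proof.
\end{proof}

\section{A Bounded Zero-Chain with Small Gradients}\label{app:chain}
This appendix proves the following lemma. Throughout, $n\ge1$ and $\kappa=\sqrt{1+2\log(10n)}>2$.

\begin{lemma}\label{lem:hard}
Let $\nu\in(0,1]$ and $N\le n/(4\nu)$. In some dimension there is a random pair of functions $V,\widetilde V$, each with a $50$-Lipschitz gradient, such that everywhere
\begin{equation}\label{bounds}
|V|,|\widetilde V|\le14n,\qquad\|\nabla V\|,\|\nabla\widetilde V\|\le6\kappa,\qquad|V-\widetilde V|\le5,\qquad\|\nabla V-\nabla\widetilde V\|\le25,
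\end{equation}
and with the following property. Suppose that an algorithm makes $N$ adaptive queries. Each query returns the value and gradient of $\widetilde V$ and an independent Bernoulli$(\nu)$ coin. If the coin equals one, it also returns the value and gradient of $V$. Then the algorithm's output $u$ satisfies $\|\nabla V(u)\|\ge1/13$ with probability at least $2/3$.
\end{lemma}

\subsection{The chain on $\R^n$}
Let $\chi$ be the odd function with derivative $\chi'(t)=\min\{1,(3-|t|)_+\}$. Thus $|\chi|\le5/2$, and $\chi'=1$ on $[-2,2]$. Let $H(r)=r^2$ for $0\le r\le\kappa$, and $H(r)=2\kappa r-\kappa^2$ for $r>\kappa$. For $z\in\R^n$, define
\[
\rho_i=(z_i-1)_+,\qquad r_k=\|\rho_{\ge k}\|,\qquad Q_k(z)=7k+\chi(z_k)+H(r_k)\quad(1\le k\le n).
\]
Here $\rho_{\ge k}$ is $\rho$ with its first $k-1$ entries set to zero. We also put $r_{n+1}=0$ and $Q_{n+1}\equiv7(n+1)$.

The number $r_k$ is the distance from $z$ to a convex set. So $H(r_k)$ is a Moreau envelope of a convex function, and its gradient is $2$-Lipschitz. Consequently $\nabla Q_k$ is $3$-Lipschitz, has nonnegative entries, and has norm at most $2\kappa+1$.

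For $0\le j\le n$, define a chain that starts after coordinate $j$:
\[
P_j=\min_{j<k\le n+1}Q_k,\qquad
\Psi_j(z)=\min_{z'}\big\{-P_j(z')+12\|z'-z\|^2\big\},\qquad
\Phi_j(z)=\Psi_j(z)-\Psi_j(-z).
\]
These functions depend only on $z_{j+1},\dots,z_n$. Define $\widetilde P_j,\widetilde\Psi_j,\widetilde\Phi_j$ in the same way, with $\chi$ replaced by zero.

We use the following standard fact about Moreau envelopes (see \citep{bw}). Suppose that $\phi+\frac a2\|\cdot\|^2$ is finite and convex, and that $\mu\ge2a>0$. Then $\min_{z'}\{\phi(z')+\frac\mu2\|z'-z\|^2\}$ has a unique minimizer $z^+$. As a function of $z$, the minimum has a $\mu$-Lipschitz gradient, equal to $\mu(z-z^+)\in\partial\phi(z^+)$.

In our case $a=3$ and $\mu=24$, and the inner problem is $21$-strongly convex. Call $k$ \emph{active} at a point if $Q_k$ attains the minimum $P_j$ there. Then
\begin{equation}\label{prox}
-\nabla\Psi_j(z)=24(z^+-z)\in\mathrm{conv}\{\nabla Q_k(z^+):k\text{ active at }z^+\}.
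\end{equation}
In particular, $z^+\ge z$ and $\nabla\Phi_j\le0$ coordinatewise.

\begin{lemma}\label{lem:chain}
(a) The functions $\Phi_j$ and $\widetilde\Phi_j$ are bounded by $14n$ in absolute value. Their gradients are $48$-Lipschitz and have norm at most $5\kappa$. Moreover, $|\Phi_j-\widetilde\Phi_j|\le5$ and $\|\nabla\Phi_j-\nabla\widetilde\Phi_j\|\le24$.\\
(b) Let $j\le k<n$. On the set where $|z_i|<1/2$ for all $i>k$, the function $\widetilde\Phi_j$ depends only on $z_1,\dots,z_k$, and $\Phi_j$ depends only on $z_1,\dots,z_{k+1}$.\\
(c) On the same set, $\|\nabla\Phi_j\|\ge1/3$.
\end{lemma}
\begin{proof}
(a) Both $P_j$ and $\widetilde P_j$ take values in $[0,14n]$, and they differ by at most $5/2$. This gives the bounds on values. The bounds on each gradient follow from the envelope fact. Let $z^+$ and $\tilde z^+$ be the two inner minimizers at $z$. Adding their strong convexity inequalities gives $21\|z^+-\tilde z^+\|^2\le5$. Thus
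\begin{equation}\label{close}
\|z^+-\tilde z^+\|<1/2,
\end{equation}
and $\|\nabla\Psi_j-\nabla\widetilde\Psi_j\|\le12$.

(b) Let $\Pi_k$ set the coordinates after the $k$th to zero. Let $\mathcal O$ be the open set where $|z_i|<1$ for all $i>k$. On $\mathcal O$ we have $r_{k+1}=0$, and $Q_{k+1}<Q_i$ for all $i>k+1$. The same is true with $\chi$ replaced by zero. Hence on $\mathcal O$ the index $n+1$ is not active, and
\[
\widetilde P_j=\widetilde P_j\circ\Pi_k,\qquad P_j=P_j\circ\Pi_{k+1}.
\]

Take $z$ as in (b). The inner minimizer for $\widetilde P_j\circ\Pi_k$ leaves the coordinates after the $k$th unchanged, so it lies in $\mathcal O$. It is therefore a local minimizer of the inner problem for $\widetilde P_j$. By convexity it equals $\tilde z^+$. So $\widetilde\Psi_j(z)$ equals the envelope of $-\widetilde P_j\circ\Pi_k$, which depends only on $z_1,\dots,z_k$.

By (\ref{close}), $z^+$ also lies in $\mathcal O$. It is then a local, and hence global, minimizer of the inner problem for $P_j\circ\Pi_{k+1}$. So $\Psi_j(z)$ depends only on $z_1,\dots,z_{k+1}$. The same arguments apply at $-z$.

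(c) Call a vector $z$ \emph{blocked} if there is an index $l$ such that $z_l<-2$ and $z_i<2$ for all $i\ge l$. The vectors $z$ and $-z$ cannot both be blocked, since their indices would satisfy both $l<l'$ and $l'<l$. Also, $\nabla\Phi_j(z)=\nabla\Psi_j(z)+\nabla\Psi_j(-z)$ is a sum of two nonpositive vectors. It therefore suffices to prove $\|\nabla\Psi_j(z)\|\ge1/3$ when $z$ is not blocked.

In that case $z^+$ is not blocked either, because $z^+\ge z$. Evaluate $\rho$, $r$ and $Q$ at $z^+$. Since $z^+\in\mathcal O$, every active index $l$ is at most $n$. It satisfies $H(r_l)\le10n$, and so $r_l\le10n$. We construct three nonnegative vectors $d^0,d^1,d^2$ of norm at most one. A vector that is not needed is set to zero.

\emph{Active indices with $r_l<1$.} For such an index, $Q_l\in[7l-\frac52,7l+\frac72]$. These intervals are disjoint, so there is at most one such index. It has $z_i^+<2$ for all $i\ge l$. As $z^+$ is not blocked, $z_l^+\in[-2,2]$. Thus $d^0=e_l$ gives $\langle\nabla Q_l,d^0\rangle\ge1$.

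\emph{Active indices with $1\le r_l\le\kappa$.} Let $i_1$ be the last index with $r_{i_1}\ge1$, and put $d^1=\rho_{\ge i_1}/r_{i_1}$. Since $\nabla Q_l\ge2\rho_{\ge l}$ and $l\le i_1$, we have $\langle\nabla Q_l,d^1\rangle\ge2r_{i_1}\ge1$.

\emph{Active indices with $r_l>\kappa$.} Let $i_0$ be the first active index. Put $d^2_i=\rho_i/(\kappa r_i)$ for $i_0\le i\le i_1$, and $d_i^2=0$ otherwise. For $i<i_1$ we have $\rho_i^2/r_i^2=1-r_{i+1}^2/r_i^2\le\log(r_i^2/r_{i+1}^2)$. Hence
\[
\|d^2\|^2\le\kappa^{-2}\big(1+2\log(r_{i_0}/r_{i_1})\big)\le1 .
\]
Since $\nabla Q_l\ge2\kappa\rho_{\ge l}/r_l$,
\[
\langle\nabla Q_l,d^2\rangle\ge\frac2{r_l}\sum_{i=l}^{i_1}\frac{\rho_i^2}{r_i}\ge\frac{2(r_l^2-1)}{r_l^2}\ge1 .
\]

The sum $d^0+d^1+d^2$ has norm at most $3$, and its inner product with every active gradient is at least $1$. The claim follows from (\ref{prox}).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
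\begin{proof}
We hide each coordinate of the chain in an average of cosines, which is nearly zero at every fixed point, however distant. Once its phases are known, an algorithm could move to a critical point of this average. We respond by restarting the chain after the last block where this happens.

\medskip\noindent{\bf Construction.} Let $u=(u_{il})\in\R^{n\times D}$, and let the phases $\varphi_{il}$ be independent and uniform on the circle. For a large number $S$, set
\[
\vartheta_{il}=\frac{\sqrt D}{S}u_{il}+\varphi_{il},\qquad
z_i(u)=\frac SD\sum_{l=1}^D\cos\vartheta_{il},\qquad
m_i(u)=\frac1D\sum_{l=1}^D\cos2\vartheta_{il}.
\]
Direct differentiation gives, with operator norms for Hessians,
\[
\|\nabla z_i\|^2=\frac{1-m_i}2\le1,\qquad\|\nabla^2z_i\|\le\frac1S,\qquad\|\nabla m_i\|\le\frac2S,\qquad\|\nabla^2m_i\|\le\frac4{S^2}.
\]
Fix a smooth $\tau:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Fix a smooth $\omega\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\omega(\cdot-j)=1$. Define
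\[
I(u)=\sum_{j=1}^n\Big[1-\prod_{i\ge j}\big(1-\tau(m_i(u))\big)\Big],\qquad
V(u)=\sum_{j=0}^n\omega(I(u)-j)\,\Phi_j(z(u)).
\]
Define $\widetilde V$ in the same way from $\widetilde\Phi_j$.

The weights $\omega(I-j)$ sum to one. Their first and second derivatives in $u$ are $O_n(1/S)$, uniformly in $D$ and in the phases. The $z_i$ depend on disjoint blocks, so the Jacobian of $z$ has norm at most $1$ and is $(1/S)$-Lipschitz. By Lemma~\ref{lem:chain}(a), the smoothness claim and (\ref{bounds}) hold once $S$ is large in terms of $n$.

\medskip\noindent{\bf Generic points.} For $k<n$, call $u$ \emph{$k$-generic} if $|z_i(u)|<\frac12$ and $m_i(u)<\frac14$ for all $i>k$. At such a point $I\le k$, so only indices $j\le k$ have positive weight.

Let $V^{[k]}$ and $\widetilde V^{[k]}$ be obtained by replacing $z_i$ and $m_i$ with zero for all $i>k$. These functions involve only the phases of the first $k$ blocks. By Lemma~\ref{lem:chain}(b), on the open set of $k$-generic points,
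\begin{equation}\label{local}
\widetilde V=\widetilde V^{[k]},\qquad V=V^{[k+1]}.
\end{equation}

At most two weights are nonzero, so at a $k$-generic point some $j\le k$ has weight at least $1/2$. If $m_i\ge\frac12$ for some $i>j$, then $I\ge i\ge j+1$, and this weight would vanish. Hence $\|\nabla z_i\|\ge\frac12$ for all $i>j$. All partial derivatives of all the $\Phi_{j'}$ are nonpositive, so the chains cannot cancel one another. Lemma~\ref{lem:chain}(c) gives, for large $S$,
\begin{equation}\label{slope}
\|\nabla V(u)\|\ge\tfrac12\cdot\tfrac12\cdot\tfrac13-O_n(1/S)\ge\tfrac1{13}.
\end{equation}

\medskip\noindent{\bf Hiding the phases.} Let $k_t$ be the number of coins equal to one before query $t$, and regard the output as query $N+1$. By Markov's inequality, $k_{N+1}<n$ with probability at least $3/4$. Fix such a sequence of coins, and fix the algorithm's random seed.

Consider a simulated run that answers query $t$ from $\widetilde V^{[k_t]}$, and also from $V^{[k_t+1]}$ if its coin equals one. The $t$th simulated query $u_t$ depends only on the phases of the first $k_t$ blocks. For $i>k_t$, the variables $z_i(u_t)$ and $m_i(u_t)$ therefore have mean zero and variances $S^2/(2D)$ and $1/(2D)$.

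By Chebyshev's inequality, every $u_t$ is $k_t$-generic, except with probability at most $n(N+1)(2S^2+8)/D$. Choose $D$ so that this is at most $1/12$. On the remaining event, (\ref{local}) and induction on $t$ show that the real run equals the simulated one. Then (\ref{slope}) applies to the output. The total failure probability is at most $\frac14+\frac1{12}=\frac13$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
In all cases $\yh=\one/K$ and $w_0=0$.

\medskip\noindent{\bf Part (1).} Take $h\equiv0$ and class frequencies $\pi^\pm=\one/K\pm2\eps(e_1-e_2)$. Then $\nabla_bF=p-\pi^\pm$. The smoothness constant and the variance are at most $1$. Also $\|\gh-\nabla F\|^2=8\eps^2$, and the initial gap is $\mathrm{KL}(\pi^\pm\|\one/K)\le8K\eps^2$. So Assumption~\ref{ass} holds.

Since $\|\pi^+-\pi^-\|>4\eps$, no point has gradient norm below $2\eps$ in both problems. Only the labels carry information, and $\mathrm{KL}(\pi^+\|\pi^-)\le64K\eps^2$. After at most $1/(400K\eps^2)$ queries, Pinsker's inequality bounds the total variation between the two outputs by $1/3$. In one of the two problems, the output therefore has gradient norm at least $2\eps$ with probability at least $1/3$.

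\medskip\noindent{\bf Parameters for parts (2) and (3).} Note that $s^2/K\le\delta\sigma^2\le s^2$. If $s>1$, the conditions of (2) imply those of (3). So we may assume $s\le1$ in (2). Set
\[
(q,\Delta')=\big(1,\ \min\{\Delta,s/4\}\big)\ \text{ in part (2)},\qquad
(q,\Delta')=\big(\min\{1,s^2\}/8,\ \Delta\big)\ \text{ in part (3)}.
\]
With $c_0=10^{-7}$, let
\[
\alpha=104\eps,\qquad\beta=\frac{200\alpha}L,\qquad n=\Big\lfloor\frac{\Delta'}{38\alpha\beta}\Big\rfloor,\qquad\lambda=\frac{\alpha^2}{c_0qs^2}.
\]
If the constant $C$ in the hypotheses is large enough, then $1\le n\le\Lambda$ and
\begin{equation}\label{budget}
\alpha^2\kappa^2\le c_0\min\{qs^2,\ \delta\sigma^2\}.
\end{equation}
For $n\ge1$ in part (2), we use $Ls\ge s^2\ge C\eps^2\log\Lambda$. Inequality (\ref{budget}) implies $\lambda\le1$. Take $V$ and $\widetilde V$ from Lemma~\ref{lem:hard} with $\nu=q\lambda$.

\medskip\noindent{\bf The classifier.} An input is $x=(c,\xi,Z)$, with independent components. The class $c$ is uniform, $\xi$ is Bernoulli$(q)$, and $Z$ is Bernoulli$(\lambda)$. The label is $y=e_c$, and the network is
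\[
h(v;x)=-\xi\,a_Z(v)\,e_c,\qquad
a_Z(v)=\frac{\alpha\beta}q\Big[14n+\frac5\lambda+\widetilde V+\frac Z\lambda(V-\widetilde V)\Big].
\]
Here and below, $V$, $\widetilde V$ and their derivatives are evaluated at $v/\beta$. By (\ref{bounds}) and (\ref{budget}),
\begin{equation}\label{moment}
0\le a_Z\le a_{\max}:=\frac{\alpha\beta}q\Big(28n+\frac{10}\lambda\Big),\qquad
\Gamma:=\E\big[\xi\|\nabla a_Z\|^2\big]\le\frac{\alpha^2}q\Big(72\kappa^2+\frac{1250}\lambda\Big)\le1322c_0s^2 .
\end{equation}

Let $p^0=\mathrm{softmax}(b)$. For $a\ge0$, the probability $p_c=\mathrm{softmax}(b-ae_c)_c$ of the correct class lies in $[e^{-a}p_c^0,\,p_c^0]$. Hence its average over $c$ is at most $1/K$, for every bias $b$. This is the source of the factor $K$.

Put $\psi(a,b)=\frac1K\sum_c\ell(e_c,b-ae_c)$. For $a\ge0$ it follows that
\[
\tfrac12\le\partial_a\psi\le1,\qquad0\le\partial_a^2\psi\le1/K .
\]
The objective is $F(v,b)=(1-q)\psi(0,b)+q\,\E\psi(a_Z(v),b)$. Writing $\psi_Z=\partial_a\psi(a_Z(v),b)$, we obtain
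\begin{equation}\label{grad}
\nabla_vF=\alpha\big[\psi_1\nabla V+(1-\lambda)(\psi_0-\psi_1)\nabla\widetilde V\big],\qquad
|\psi_0-\psi_1|\le\frac{5\alpha\beta}{q\lambda K}=\frac{1000c_0s^2}{LK}\le10^{-4}.
\end{equation}
We now check Assumption~\ref{ass} at every $(v,b)$. Unbiasedness is automatic, since there are finitely many inputs.

\medskip\noindent{\bf Smoothness.} The gradient of $F$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. The Hessian is a sum of two terms. The first comes from the curvature of the network. It acts on the $v$-block and equals
\[
\frac\alpha\beta\big[\psi_1\nabla^2V+(1-\lambda)(\psi_0-\psi_1)\nabla^2\widetilde V\big].
\]
Its norm is at most $100\alpha/\beta=L/2$.

The second term is the positive semidefinite matrix $\E[J^\top(\mathrm{diag}\,p-pp^\top)J]$. Since $\mathrm{diag}\,p-pp^\top$ has norm at most $1/2$, its quadratic form in a direction $(\dot v,\dot b)$ is at most
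\[
\|\dot b\|^2+2\,\E\big[\xi p_c\langle\nabla a_Z,\dot v\rangle^2\big]\le\|\dot b\|^2+\frac{2\Gamma}K\|\dot v\|^2 .
\]
Its norm is at most $L/2$, because $L\ge2$ and $s^2/K\le L$.

\medskip\noindent{\bf Initial gap.} The function $\psi(a,\cdot)$ is convex. It is invariant under permutations of $b$ and under adding a multiple of $\one$. Hence $b=0$ minimizes it, and $\inf F=\inf_vF(v,0)$.

Let $\bar a=(\alpha\beta/q)(14n+5/\lambda)$. For every $v$ we have $q\,\E|a_Z(v)-\bar a|\le\alpha\beta(14n+5)$. As $\psi$ is $1$-Lipschitz in $a$, the gap is at most $38n\alpha\beta\le\Delta$.

\medskip\noindent{\bf One-hot gradient.} The blocks of $g$ are $\xi(1-p_c)\nabla a_Z$ and $p-e_c$. So $\E\|g\|^2\le\Gamma+2\le\sigma^2$.

\medskip\noindent{\bf Smoothed gradient.} The $v$-block of $\gh$ is $-\xi(p_c-1/K)\nabla a_Z$. The average of $(p_c-1/K)^2$ over $c$ is at most $2/K$. Also $\|\nabla_vF\|\le12\alpha\kappa$ by (\ref{grad}). By (\ref{budget}) and (\ref{moment}), the mean squared error in this block is at most
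\[
4\Gamma/K+288\alpha^2\kappa^2\le\delta\sigma^2/2 .
\]

The $b$-block of $\gh-\nabla F$ is $p-\E p$, because the classes are balanced. We have $\|p-p^0\|_1=2(p_c^0-p_c)\le2\xi p_c^0\min\{a_Z,1\}$. Therefore
\[
\Var(p)\le\E\|p-p^0\|^2\le\frac{4q}K\min\{a_{\max},1\}^2 .
\]
In part (3), $q\le s^2/8$. In part (2), $q=1$ and $a_{\max}\le\Delta'+2000c_0s^2/L\le s/3$. In both cases $\Var(p)\le s^2/(2K)\le\delta\sigma^2/2$. This completes the verification of Assumption~\ref{ass}.

\medskip\noindent{\bf Number of queries.} The answer to a query at $(v,b)$ involves $V$ only when $\xi Z=1$, which has probability $\nu$. It can be simulated by one query at $v/\beta$ in Lemma~\ref{lem:hard}: draw $(c,\xi,Z)$ conditionally on $\xi Z$ being equal to the coin. Suppose that the number of queries is at most
\[
\frac n{4\nu}=\frac{c_0ns^2}{4\alpha^2}=\Theta\left(\frac{L\Delta's^2}{\eps^4}\right).
\]
Then the output has $\|\nabla V\|\ge1/13$ with probability at least $2/3$. On this event, (\ref{bounds}) and (\ref{grad}) give, whatever the bias,
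\[
\|\nabla F\|\ge\alpha\Big[\tfrac12\|\nabla V\|-10^{-4}\big(\|\nabla V\|+25\big)\Big]\ge\frac\alpha4\|\nabla V\|\ge2\eps .
\]
By averaging, the same probability bound holds for some fixed choice of the phases. Substituting the two values of $\Delta'$ proves (2) and (3).
\end{proof}

\end{document}
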